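# Rates of convergence from Schwartz's condition in the symmetric location problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the marginal posterior of the centre of a symmetric density on $\mathbb R^d$. We call a prior on the density regular if its predictive densities obey polynomial bounds, from below and on their variation. The usual Polya trees and conjugate Dirichlet mixtures of normals are regular when their prior mean suitably dominates the true density $f_0$. Suppose that, for some $s>0$, $f_0+sf_0''$ is a density with larger entropy than $f_0$ (uniformly over directions if $d>1$). We show that for every regular prior, Schwartz's Kullback-Leibler condition then yields the rate $n^{-1/4}(\log n)^{1/2}$ for the centre, along a set of sample sizes of density one. A prior mass rate $\epsilon_n$ improves this to the geometric mean of $\epsilon_n$ and $n^{-1/2}$, up to logarithms. No sieve or metric entropy bound is used. On the line, the exponents cannot be improved and the exceptional sample sizes cannot be removed in general. Among bounded densities on the line with polynomially decaying tails, the condition on $f_0$ is also necessary: when it fails, Schwartz's condition yields no rate at all.

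AMS subject classification: Primary 62G20, 62F15.

Key words: Kullback-Leibler support, location parameter, marginal likelihood, Polya tree, predictive density, rate of convergence.

## 1. Introduction

Let $X_i=\theta+e_i$, where the errors are independent with a common unknown symmetric law. Diaconis and Freedman (1986a, b) found that a Dirichlet prior on this law can lead the posterior of $\theta$ to a wrong value. Ghosal, Ghosh and Ramamoorthi (1999) obtained consistency with Polya trees whose parameters satisfy $\sum r_m^{-1/2}<\infty$. Their proof rests on the theorem of Schwartz (1965), which they proposed as the natural tool for semiparametric problems. They left the rate open, and reported an example in which convergence was very slow.

For a prior $\mathbf P$ on the error density, Schwartz's condition is

$$\mathbf P\{f:K(f_0,f)\le\epsilon\}>0\quad\text{for all }\epsilon>0, \tag{1.1}$$

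where $K$ is the Kullback-Leibler divergence. These masses may be arbitrarily small, so (1.1) appears to say nothing about speed, and later work has assumed much more. Ghosal, Ghosh and van der Vaart (2000) use prior mass and metric entropy bounds, and their theorem gives $\theta$ only the rate of the whole density. Bernstein-von Mises theorems give the rate $n^{-1/2}$, but require likelihood expansions or differentiability (Castillo (2012), Bickel and Kleijn (2012), Rosa (2026)). The closest such result for our model is that of Chae, Kim and Kleijn (2019). It assumes a common Lipschitz bound on the log densities and scores in a sieve, and a Donsker condition. This excludes Polya trees, whose densities have a dense set of discontinuities.

We determine what (1.1) itself implies, within a class of regular priors defined by two polynomial bounds on the predictive density. Theorems 5.2 and 6.1 may be summarized as follows.

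*Let $f_0$ be a bounded symmetric density on the line with tails $O(|y|^{-1-\tau})$ for some $\tau>0$. If $f_0+sf_0''$ is, for some $s>0$, a density with larger entropy than $f_0$, then every regular prior satisfying (1.1) locates $\theta$ to within $n^{-1/4}(\log n)^{1/2}$, outside a set of sample sizes of density zero. Otherwise no sequence tending to zero has this property.*

The normal and Cauchy densities fall in the first case and the Laplace density in the second. The positive half holds in every dimension, with the same exponent. If the prior mass rate is $\epsilon_n$, the factor $n^{-1/4}$ improves to $(\epsilon_nn^{-1/2})^{1/2}$. Theorems 6.2 and 6.3 show, at the Cauchy density, that these exponents are exact and that exceptional sample sizes do occur.

The idea of the proof is as follows. At the true $\theta$, the log marginal likelihood falls short of the true log likelihood by an amount with mean $D_n$. Standard arguments charge this loss to the denominator of the posterior alone, because they bound the numerator by its expectation. We bound a small fractional moment instead, and find that the numerator suffers almost the same loss. What remains is of order $\sqrt{D_n}\log n$ for most $n$.

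## 2. Convergence of the posterior

Let $\mathbf P$ be a prior on the even densities on $\mathbb R^d$. Independently, let $\theta$ have a prior $\mu$ with a positive continuous density. By translation we take the true centre to be $0$, so that $X_1,X_2,\ldots$ have density $f_0$. Unless otherwise stated, $E$ refers to this law. We write $H(g)=-\int g\log g$, and $K(g,q)=\int g\log(g/q)$ even when $\int q<1$. Relations between densities are understood almost everywhere, and $c,C$ denote positive constants that may change.

The marginal and predictive densities of the errors are

$$M(y_1,\ldots,y_n)=\int\prod_{i=1}^nf(y_i)\,\mathbf P(df),\qquad p_n(y)=p(y\mid y_1,\ldots,y_n)=\frac{M(y_1,\ldots,y_n,y)}{M(y_1,\ldots,y_n)}.$$

The function $M$ is exchangeable and is even in each argument. The posterior of $\theta$ is

$$\Pi_n(d\theta)\propto R_n(\theta)\,\mu(d\theta),\qquad R_n(\theta)=\frac{M(X_1-\theta,\ldots,X_n-\theta)}{\prod f_0(X_i)}.$$

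**Definition 2.1.** A sequence $\delta_n$ is a *rate* if $\Pi_n\{|\theta|>\delta_n\}\to0$ in probability. A statement holds *for most $n$* if it holds along a nonrandom set of integers of natural density one.

Put

$$D_n=-E\log R_n(0),\qquad\rho_n=D_{n+1}-D_n=EK(f_0,p_n),\qquad\rho_n^*=\max_{0\le j<n}\frac{D_n-D_j}{n-j}.$$

These quantities are finite for all the priors to which we apply them, and they refer only to the problem in which $\theta$ is known. Note that $\rho_n\ge0$ and $\limsup\rho_n^*\le\limsup\rho_n$.

Part (i) of the next lemma is the resolvability bound of Barron (1998). Part (ii) is a form of the Hardy-Littlewood maximal inequality.

**Lemma 2.1.**

(i) *$D_n\le n\epsilon-\log\mathbf P\{K(f_0,f)\le\epsilon\}$. In particular, (1.1) implies $D_n=o(n)$.*

(ii) *If $D_n\le ne_n$ for large $n$, where $e_n>0$ is nonincreasing, and if $C_n\to\infty$, then $\rho_n^*\le C_ne_n$ for most $n$.*

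(iii) *If $f\ge cf_0$ for $\mathbf P$-almost all $f$, then $\rho_{n-1}\le c^{-1}\sqrt{D_n/(2n)}$.*

**Proof.** For (i), restrict the integral defining $M$ to the stated set and apply Jensen's inequality.

For (ii), call $n$ bad if $\rho_n^*>x$. Take the largest bad $n\le N$ and a $j<n$ with $D_n-D_j>x(n-j)$. Repeat with the largest bad integer not exceeding $j$. The resulting intervals $(j,n]$ are disjoint and cover the bad integers up to $N$. Since $D$ is nondecreasing, there are at most $D_N/x$ such integers. Taking $x=e_N\inf_{n\ge n_0}C_n$ shows that at most $N/\inf_{n\ge n_0}C_n$ integers in $[n_0,N]$ violate the assertion. Now let $N$ and then $n_0$ tend to infinity.

For (iii), let $Q$ be the joint law of the true sample and a draw $f$ from the posterior given $\theta=0$. Its divergence from the Bayesian joint law is $D_n$. Under the Bayesian law and given $f$, the variable $T=n^{-1}\sum f_0(X_i)/f(X_i)$ is an average of independent variables in $[0,1/c]$ with mean one. Hoeffding's lemma and the Donsker-Varadhan formula give

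$$E_QT-1\le\inf_{x>0}\Big(\frac{D_n}x+\frac x{8nc^2}\Big)=c^{-1}\sqrt{D_n/(2n)}.$$

On the other hand, $E_QT=E[f_0(X_n)/p_{n-1}(X_n)]\ge1+\rho_{n-1}$. □

The standard concentration and variational inequalities used here and below are in Boucheron, Lugosi and Massart (2013).

## 3. Polya trees and other regular priors

An *envelope* of $f_0$ is a positive even Lipschitz density $\gamma$ such that $\int\gamma^{1-a}<\infty$ for some $a\in(0,1)$, and $f_0(y+t)\le C\gamma(y)$ for all $y$ and all $|t|\le1$. If an envelope exists, then $f_0$ is bounded and $\int f_0|\log f_0|<\infty$.

**Definition 3.1.** The prior $\mathbf P$ is *regular* (at $f_0$) if there are an envelope $\gamma$ and a constant $A$ such that, for all $n\ge0$ and almost all $y_1,\ldots,y_n$,

$$p_n\ge(n+2)^{-A}\gamma, \tag{3.1}$$

$$\int_U|p_n(y-t)-p_n(y)|\,dy\le\Big(\frac{n+2}\eta\Big)^A|t|,\qquad t\in\mathbb R^d,\quad 0<\eta\le1. \tag{3.2}$$

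Here $U=\{y:\gamma(y)\ge\eta\text{ and }|y\pm y_i|\ge\eta\text{ for all }i\}$.

Since $A$ is arbitrary, (3.2) allows oscillations on scales far finer than the spacing of the data. It also allows spikes at the data points.

Consider a Polya tree on the line whose cells are the dyadic quantile intervals of an even density $\alpha$, with independent Beta$(r_m,r_m)$ splits at level $m$. Ghosal, Ghosh and Ramamoorthi (1999) symmetrize it in two ways. Method 1 replaces $f(y)$ by $(f(y)+f(-y))/2$. Method 2 builds the tree on $(0,\infty)$ with base density $2\alpha$ and reflects it.

**Theorem 3.1.** *Suppose that $\alpha$ is an envelope of $f_0$, $r_m\ge1$ and $\sum r_m^{-1}<\infty$. Under either method the prior is regular and $D_n=o(n)$. Under Method 2, $\rho_n\to0$.*

**Proof.** The tree has a density by Kraft (1964). Before symmetrization, its predictive density is (Lavine (1992))

$$p_n(y)=\alpha(y)\prod_{m\ge1}\frac{2(N_m+r_m)}{N_{m-1}+2r_m}, \tag{3.3}$$

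where $N_m$ counts the observations in the level $m$ cell containing $y$, and $N_0=n$. The $m$th factor is at least $(N_m+1)/(N_{m-1}+1)$, so $p_n\ge\alpha/(n+1)$.

As $\alpha$ is Lipschitz, there is a $c$ such that, for $y\in U$, the interval $[y-2c\eta,y+2c\eta]$ contains no $\pm y_i$ and has $\alpha\ge\eta/2$ throughout. Let $m$ be the first level with $2^{-m}<c\eta^2/2$. If $|t|\le c\eta$, the level $m$ cells containing $y$ and $y-t$ lie in that interval. They are therefore empty, and the product in (3.3) may be stopped at level $m$. The stopped product is bounded by $2^m$ and has at most $2^m$ steps. Since $U$ has Lebesgue measure at most $1/\eta$, the integral in (3.2) is at most $C\eta^{-4}|t|$. For $|t|>c\eta$ the trivial bound $2$ suffices.

Under Method 2 the same argument applies, with each cell joined to its mirror image. Under Method 1, $M$ is the average of the unsymmetrized marginal over all changes of sign. Hence $p_n$ is a mixture of the densities (3.3) for sign-changed data and of their reflections, and both bounds pass to mixtures. This proves regularity.

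Let $k(\cdot,\cdot)$ be the divergence between Bernoulli laws. For the unsymmetrized tree and for Method 2, the chain rule gives

$$\rho_n=\sum_B\Big(\int_Bf_0\Big)\,Ek(\pi_B,\hat\pi_B).$$

The sum is over all cells, and $\pi_B$ is the true conditional probability of the first half of $B$. Also $\hat\pi_B=(N'+r)/(N+2r)$, where $N$ and $N'$ are the counts in $B$ and in that half, and $r$ is the parameter of the split.

Given $N$, we have $E(N'+1)^{-1}\le\{(N+1)\pi_B\}^{-1}$. Concavity of $x\mapsto x/(1+(r-1)x)$ then gives $E(N'+r)^{-1}\le\{(N+1)\pi_B+r-1\}^{-1}$, and similarly for the other half. Jensen's inequality and convexity of $k$ yield

$$\begin{aligned}E[k(\pi_B,\hat\pi_B)\mid N]&\le\log\frac{N+2r}{N+2r-1}+k\Big(\pi_B,\frac{(N+1)\pi_B+r-1}{N+2r-1}\Big)\\&\le\frac{1+(2r-2)\,k(\pi_B,1/2)}{N+2r-1}.\end{aligned}$$

This tends to zero as $N\to\infty$. It is at most $1/r+k(\pi_B,1/2)$, whose weighted sum over cells is $\sum r_m^{-1}+K(f_0,\alpha)<\infty$. So $\rho_n\to0$ by dominated convergence, and $D_n=o(n)$. Finally, averaging $M$ over signs can only decrease $D_n$, which settles Method 1. □

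**Remark 3.1.** Consider a Dirichlet mixture of $N(z,\sigma^2I)$ densities on $\mathbb R^d$ with a centred conjugate normal-inverse-gamma base measure, symmetrized by Method 1. Its prior mean $\gamma$ is a Student density, and the prior is regular whenever $\gamma$ is an envelope of $f_0$. Indeed, $\gamma$ has weight at least $c/(n+1)$ in $p_n$. The posterior mean of $\sigma^{-2}$ in any cluster is at most $C(n+1)$, so $\int|\nabla p_n|\le C\sqrt{n+1}$.

## 4. Symmetrization

**Definition 4.1.** The density $f_0$ satisfies *condition* (E) if there are $s,\chi>0$ such that, for every unit vector $u$, the distribution $h=f_0+s\,\partial_u^2f_0$ is a probability density whose entropy exists and satisfies $H(h)\ge H(f_0)+\chi$.

In words, one explicit Euler step of the heat equation preserves positivity and increases entropy.

**Remark 4.1.** Suppose that $f_0$ has an envelope, is twice continuously differentiable, and satisfies $\partial_u^2f_0\ge-Cf_0$ and $\int(\partial_u^2f_0)^2/f_0\le C$ for all $u$. For small $s$, the function $h$ is a density, and

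$$H(h)-H(f_0)=-s\int\partial_u^2f_0\,\log f_0-K(h,f_0)\ge s\int\frac{(\partial_uf_0)^2}{f_0}-Cs^2.$$

(Integrate by parts with $\log(f_0+\epsilon)$ and let $\epsilon\downarrow0$.) Hence (E) holds. This covers the normal, logistic and Student densities, the density proportional to $\exp\{-1/(1-y^2)\}$ on $(-1,1)$, and symmetric finite location-scale mixtures of these. Smooth trimodal densities with compact support, of the kind used by Diaconis and Freedman, are thus included.

Write $f_t^*=\{f(\cdot+t)+f(\cdot-t)\}/2$. Ghosal, Ghosh and Ramamoorthi (1999) use the fact that an even function has the same integral against $f_0(\cdot+\theta)$ as against $f_{0,\theta}^*$. Under (E), the latter density is an explicit mixture with $f_0$ as its main component. Put

$$\omega=s^{-1/2},\qquad\theta_1=\min(1,1/\omega),\qquad c_\theta=\cos(\omega|\theta|).$$

**Lemma 4.1.** *Let $f_0$ have an envelope and satisfy* (E). *Let $|\theta|\le\theta_1$ and $g=f_0(\cdot+\theta)$. If $q$ is even, $\int q\le1$ and $q\ge e^{-L}g$, then*

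$$K(g,q)\ge c_\theta K(f_0,q)+(1-c_\theta)\chi. \tag{4.1}$$

*If also $\lambda>0$ and $\xi:=1-\lambda(L+1)\ge1/2$, then*

$$\lambda^{-1}\log\int g^{1-\lambda}q^\lambda\le-\xi K(g,q). \tag{4.2}$$

**Proof.** Write $\theta=ru$ with $r=|\theta|$. We claim that

$$f_{0,\theta}^*=\cos(\omega r)f_0+\int_0^r\omega\sin(\omega(r-v))\,h_{vu}^*\,dv. \tag{4.3}$$

After taking Fourier transforms, this reduces to the elementary identity

$$\cos(xr)=\cos(\omega r)+(1-x^2/\omega^2)\int_0^r\omega\sin(\omega(r-v))\cos(xv)\,dv.$$

The weights in the integral in (4.3) are nonnegative and have total $1-c_\theta$.

The bounds on $q$ make $\log q$ integrable against $g$, hence against $f_{0,\theta}^*$ and its components. Integrate $-\log q$ against (4.3). Each translate of $h$ contributes at least $H(h)$, since divergences are nonnegative. Therefore

$$-\int g\log q\ge c_\theta\{K(f_0,q)+H(f_0)\}+(1-c_\theta)H(h).$$

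Subtracting $H(g)=H(f_0)$ gives (4.1).

For $x\ge e^{-L}$ we have

$$(x^\lambda-1)/\lambda\le\xi\log x+(1-\xi)(x-1).$$

Indeed, the right side minus the left vanishes at $1$ together with its derivative, and has second derivative $x^{-2}\{(1-\lambda)x^\lambda-\xi\}\ge0$. Put $x=q/g$ and integrate against $g$. This gives $\int g^{1-\lambda}q^\lambda\le1-\lambda\xi K(g,q)$, and (4.2) follows. □

The next theorem lifts the lemma from one observation to $n$, although the observations are dependent under $M$. Bounding a norm by an average over random subsets of coordinates is an idea found in Samorodnitsky (2020). The use of exponents near zero to get square-root error terms follows Liu, van Handel and Verdú (2020).

**Theorem 4.1.** *Let $f_0,\theta,g,\lambda$ and $\xi$ be as in Lemma 4.1. Suppose that $p_k\ge e^{-L}g$ for all $k<n$ and almost all data. If $B$ is binomial with parameters $n$ and $\xi c_\theta$, then*

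$$\lambda^{-1}\log ER_n(\theta)^\lambda\le-ED_B-n\xi(1-c_\theta)\chi. \tag{4.4}$$

**Proof.** Let $Y_1,Y_2,\ldots$ be independent with density $g$. For a string $z$ of at most $n-k$ points, define

$$W_k(z)=\lambda^{-1}\log E\Big[\Big(\frac{M(z,Y_1,\ldots,Y_k)}{g(Y_1)\cdots g(Y_k)}\Big)^\lambda\Big].$$

Then $\log M(z)-kL\le W_k(z)\le\log M(z)$, and the left side of (4.4) is $W_n(\emptyset)$.

Fix $z$ and $k\ge1$, and set $q(y)=\exp\{W_{k-1}(z,y)-W_{k-1}(z)\}$. We can write

$$q(y)=\big\{E^*p(y\mid z,Y_1,\ldots,Y_{k-1})^\lambda\big\}^{1/\lambda},$$

where $E^*$ is expectation under the law of $(Y_1,\ldots,Y_{k-1})$ tilted by the integrand defining $W_{k-1}(z)$. This law does not depend on $y$. Hence $q$ is even and $q\ge e^{-L}g$. Moreover $\int q\le1$, because $\lambda<1$ gives $q\le E^*p$.

Put $\beta=\xi c_\theta$ and $\Delta=\xi(1-c_\theta)\chi$. By exchangeability and Lemma 4.1,

$$\begin{aligned}W_k(z)&=W_{k-1}(z)+\lambda^{-1}\log\int g^{1-\lambda}q^\lambda\\&\le W_{k-1}(z)-\beta K(f_0,q)-\Delta\\&=(1-\beta)W_{k-1}(z)+\beta\int f_0(y)\{W_{k-1}(z,y)-\log f_0(y)\}\,dy-\Delta.\end{aligned}$$

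Let $w(k,j)=E[W_k(X_1,\ldots,X_j)-\sum_{i\le j}\log f_0(X_i)]$ for $k+j\le n$. Then $w(0,j)=-D_j$, and

$$w(k,j)\le(1-\beta)\,w(k-1,j)+\beta\,w(k-1,j+1)-\Delta.$$

Iterating from $w(n,0)$ gives (4.4). □

## 5. Location parameter problem

In this section $\mathbf P$ is regular. By (3.1), there is an $L=L_n$ with $L+1\le c_0\log n$ such that $p_k\ge e^{-L}f_0(\cdot+t)$ for all $k<n$ and $|t|\le1$. Condition (3.2) is needed only to pass from single values of $\theta$ to integrals. This is done in the next lemma, which is proved in the appendix.

**Lemma 5.1.** *There is a constant $A'$ such that the following holds for all large $n$. If $|\theta|\le1$, $0<\lambda(L+1)\le1/2$, and $\nu$ is a probability measure on $\{|t|\le n^{-A'}\}$, then*

$$E\Big(\int R_n(\theta+t)\,\nu(dt)\Big)^\lambda\le2ER_n(\theta)^\lambda.$$

**Theorem 5.1.** *Let $f_0$ satisfy* (E). *There is a $\kappa>0$, depending only on $f_0$, with the following property. For a regular prior, put*

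$$\bar\rho_n=\max(\rho_n^*,\,n^{-1}\log^2n),\qquad\delta_n=(\bar\rho_n/n)^{1/4}(\log n)^{1/2}.$$

*Then, for some constant $C_0$, $\Pi_n\{|\theta|>C_0\delta_n\}\to0$ in probability as $n\to\infty$ through the set $\{n:\rho_n^*\le\kappa\}$.*

**Proof.** Along this set, $D_n\le n\kappa$, $\delta_n\to0$, and $n\delta_n^2=\sqrt{n\bar\rho_n}\log n\ge\log^2n$.

*Step 1. The denominator.* Deleting $X_i$ changes $\log R_n(0)$ by $\log(p_{n-1}/f_0)(X_i)$, where $p_{n-1}$ is based on the other observations. For $x\ge e^{-L}$ we have $\log^2x\le(L+2)(x-1-\log x)$. The Efron-Stein inequality therefore gives

$$\operatorname{Var}\log R_n(0)\le n(L+2)\rho_{n-1}=o(n^2\delta_n^4).$$

Thus $R_n(0)\ge\exp(-D_n-n\delta_n^2)$ with probability tending to one.

By (E), $\|\partial_u^2f_0\|_1\le2/s$. Taylor's formula for $f_0(\cdot+u)$ then gives $\|\partial_uf_0\|_1\le2+1/s$. Hence, for $|t|\le n^{-2}$, the joint density of the $Y_i=X_i-t$ is within $C/n$ in $L_1$ of that of the $X_i$. In the factorization

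$$R_n(t)=\frac{M(Y_1,\ldots,Y_n)}{\prod f_0(Y_i)}\cdot\frac{\prod f_0(Y_i)}{\prod f_0(Y_i+t)},$$

the law of the first factor is therefore within $C/n$ of that of $R_n(0)$ in total variation. The second factor is at least $1/2$ with probability $1-O(1/n)$.

By Fubini's theorem and Markov's inequality, with probability tending to one, $R_n(t)\ge\frac12\exp(-D_n-n\delta_n^2)$ on at least half of the $\mu$-measure of $\{|t|\le n^{-2}\}$. That ball has measure at least $cn^{-2d}$. So, with probability tending to one,

$$\int R_n\,d\mu\ge\exp(-D_n-2n\delta_n^2). \tag{5.1}$$

*Step 2. Distant values.* Let $\theta_2=\theta_1/\sqrt d$. If $|\theta|>\theta_1$, then $e\cdot\theta>\theta_2$ for one of the $2d$ signed coordinate vectors $e$. The mean of $\tanh(e\cdot X-\theta_2)$ is then nonnegative under every density symmetric about $\theta$. Under $f_0$ it is negative for every $e$.

Let $G_n$ be the event that all $2d$ sample means are below half of their true expectations. Its true probability tends to one. By Hoeffding's inequality, its probability under each of these alternatives is at most $e^{-3c_1n}$, where $c_1$ depends only on $f_0$. Hence

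$$E\Big[1_{G_n}\int_{|\theta|>\theta_1}R_n\,d\mu\Big]\le e^{-3c_1n}.$$

Take $\kappa=\min(c_1,\chi/4)$. Comparison with (5.1) shows that $\Pi_n\{|\theta|>\theta_1\}\to0$ in probability.

*Step 3. Intermediate values.* Let $\lambda=(2c_0\sqrt{n\bar\rho_n})^{-1}$. Then

$$\lambda(L+1)\le\tfrac12,\qquad n\lambda(L+1)\rho_n^*\le n\delta_n^2,\qquad\lambda n\delta_n^2=\frac{\log n}{2c_0}.$$

By the definition of $\rho_n^*$,

$$ED_B\ge D_n-\rho_n^*E(n-B)\ge D_n-n\rho_n^*\{\lambda(L+1)+1-c_\theta\}.$$

Since $\xi\chi-\rho_n^*\ge\chi/4$, Theorem 4.1 gives a constant $c_2>0$ such that

$$\lambda^{-1}\log ER_n(\theta)^\lambda\le-D_n+n\delta_n^2-c_2n|\theta|^2,\qquad|\theta|\le\theta_1. \tag{5.2}$$

Let $I_n$ be the integral of $R_n$ with respect to $\mu$ over $\{C_0\delta_n<|\theta|\le\theta_1\}$. Partition this set into at most $n^{c_3}$ pieces of diameter at most $n^{-A'}$, where $c_3$ does not depend on $C_0$. Subadditivity of $x^\lambda$, Lemma 5.1 and (5.2) give

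$$EI_n^\lambda\le2n^{c_3}\exp\{-\lambda D_n-(c_2C_0^2-1)\lambda n\delta_n^2\}.$$

The probability that $I_n>\exp(-D_n-3n\delta_n^2)$ is therefore at most $2n^{c_3-(c_2C_0^2-4)/(2c_0)}$. This tends to zero if $C_0$ is large. Dividing by (5.1) completes the proof. □

**Theorem 5.2.** *Let $f_0$ satisfy* (E) *and let $\mathbf P$ be regular.*

(i) *If (1.1) holds, or more generally if $D_n=o(n)$, then $n^{-1/4}(\log n)^{1/2}$ is a rate for most $n$.*

(ii) *Suppose that $\epsilon_n\downarrow0$, $n\epsilon_n^2\ge\log^2n$ and, for large $n$,*

$$\mathbf P\{K(f_0,f)\le\epsilon_n^2\}\ge e^{-n\epsilon_n^2}. \tag{5.3}$$

*Then, for every $C_n\to\infty$, the sequence $C_n\epsilon_n^{1/2}n^{-1/4}(\log n)^{1/2}$ is a rate for most $n$.*

(iii) *No exceptional sample sizes are needed in* (i) *if $\rho_n\to0$. This is so if (1.1) holds and, for some $c>0$, $f\ge cf_0$ for $\mathbf P$-almost all $f$.*

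**Proof.** For (i), apply Lemma 2.1(ii) with $e_n=n^{-1}+\sup_{k\ge n}D_k/k$ and $C_n=e_n^{-1/2}$. It shows that $\rho_n^*\to0$ along a set of density one. For (ii), we may assume that $C_n\epsilon_n^2\to0$, and Lemma 2.1 gives $\rho_n^*\le2C_n\epsilon_n^2$ for most $n$. For (iii), $\rho_n\to0$ implies $\rho_n^*\to0$, and the last sentence follows from Lemma 2.1(iii). In each case Theorem 5.1 now applies. □

Combining this with Theorem 3.1 gives the following.

**Corollary 5.1.** *Let $f_0$ satisfy* (E). *For the Polya trees of Theorem 3.1, which include Lavine's choice $r_m=m^2$, the sequence $n^{-1/4}(\log n)^{1/2}$ is a rate under Method 2, and a rate for most $n$ under Method 1.*

**Remark 5.1.** Theorem 5.1 does not require (1.1). Under (E), every regular prior with $\limsup\rho_n<\kappa$ has the rate $Cn^{-1/4}(\log n)^{1/2}$. Inference about $\theta$ thus tolerates a fixed small error in the model for $f$.

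**Remark 5.2.** These results concern the position of the posterior, and assert nothing about its shape or the coverage of credible sets. We do not know whether the logarithmic factor or condition (3.2) can be removed.

## 6. Converse results

Throughout this section $d=1$ and $f_0(y)\le C(1+|y|)^{-1-\tau}$ for some $\tau>0$. We use the envelope $\gamma(y)\propto(1+y^2)^{-(1+\tau)/2}$.

Let $\mathcal V$ be the convex set of functions $v=\log\gamma+\psi+\text{constant}$, where $\psi$ is even, smooth and compactly supported, and $\int e^v\le1$. For an even probability measure $h$ with $\int|\log\gamma|\,dh<\infty$, the Donsker-Varadhan formula reads

$$\sup_{v\in\mathcal V}\int v\,dh=\int\log\gamma\,dh+K(h,\gamma). \tag{6.1}$$

In particular, $\inf_{v\in\mathcal V}K(f_0,e^v)=0$.

The next lemma, proved in the appendix, assembles priors that mislead at different sample sizes into a single prior.

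**Lemma 6.1.** *Suppose that for each $\epsilon>0$ there are a constant $B$ and a continuous function $\Lambda$ on $[-1,1]$ with $\max\Lambda>\Lambda(0)>-\epsilon$. Suppose further that, for all large $N$, there are a finitely supported prior $\mathbf Q_N$ and a finite nonempty set $J_N$ of integers $n\ge N$ such that*

(a) *each $q$ in the support of $\mathbf Q_N$ differs from $f_0$, satisfies $\gamma/N\le q\le B\gamma$, and has total variation at most $N^2$;*

(b) *for the prior $\mathbf Q_N$, $\sup_{|\theta|\le1}|n^{-1}\log R_n(\theta)-\Lambda(\theta)|\to0$ in probability as $N\to\infty$ with $n\in J_N$.*

*Then, for every $\delta_n\to0$, there are integers $N_j\to\infty$ and a regular prior satisfying (1.1) for which $\Pi_n\{|\theta|\le\delta_n\}\to0$ in probability along $\bigcup_jJ_{N_j}$.*

**Theorem 6.1.** *For $f_0$ as in this section, the following are equivalent.*

(i) *$f_0$ satisfies* (E).

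(ii) *Under every regular prior satisfying (1.1), $n^{-1/4}(\log n)^{1/2}$ is a rate for most $n$.*

(iii) *There is a sequence $\delta_n\to0$ which is a rate for most $n$ under every such prior.*

**Proof.** By Theorem 5.2 it remains to show that (iii) implies (i). The functionals $K(v)=K(f_0,e^v)$ and $\ell(v)=\int f_0v''$ are affine on $\mathcal V$. There are two possibilities.

*Case 1. For every $\epsilon>0$, some $v\in\mathcal V$ has $K(v)<\epsilon$ and $\ell(v)>0$.*

Normalizing $q=e^v$ to be a density preserves both inequalities. The function $\Lambda(\theta)=-K(f_0,q(\cdot-\theta))$ is even, with $\Lambda(0)>-\epsilon$ and $\Lambda''(0)=\ell(v)>0$. Hence $0$ does not maximize $\Lambda$, and so $q\ne f_0$.

Take $\mathbf Q_N$ to be the point mass at $q$, and $J_N=\{N,\ldots,N^2\}$. Condition (a) is clear. Condition (b) is the uniform law of large numbers, since $v$ is Lipschitz. The set $\bigcup J_{N_j}$ has upper density one, so Lemma 6.1 contradicts (iii).

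*Case 2. For some $\epsilon>0$ there is no such $v$.*

The convex set $\{(K(v),\ell(v)):v\in\mathcal V\}$ then misses an open quadrant. By separation, there are $a_1,a_2\ge0$, not both zero, with

$$a_1(K(v)-\epsilon)\ge a_2\ell(v),\qquad v\in\mathcal V.$$

Since $\inf K=0$, we have $a_2>0$. Since $f_0''$ is a nonzero even distribution, $\ell$ takes positive values, so $a_1>0$. With $s=a_2/a_1$ we obtain

$$-\int f_0(v+sv'')\ge H(f_0)+\epsilon,\qquad v\in\mathcal V. \tag{6.2}$$

Take $v=\log\gamma-k\psi$ with $\psi\ge0$, and let $k\to\infty$. This shows that the even distribution $h=f_0+sf_0''$ is nonnegative, and hence is a measure. Next apply $h$ to smooth cutoffs of $1$ and of $\log\gamma$. The first two derivatives of $\log\gamma$ are bounded, so passing to the limit shows that $h$ has mass one, that it integrates $\log\gamma$, and that the left side of (6.2) equals $-\int v\,dh$. By (6.1), $K(h,\gamma)<\infty$. Thus $h$ is a density, and $H(h)\ge H(f_0)+\epsilon$. This is (E). □

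For example, the second derivative of the Laplace density has an atom, so (E) fails even though the Fisher information is finite. The remaining results concern the Cauchy density, which satisfies (E) and equals $\gamma$ when $\tau=1$.

**Theorem 6.2.** *Let $f_0$ be the Cauchy density and let $0<b<1/2$. There is a regular prior satisfying (5.3) with $\epsilon_n=Cn^{-b}$ such that $\Pi_n\{|\theta|\le\delta_n\}\to0$ in probability whenever $\delta_n=o(\epsilon_n^{1/2}n^{-1/4})$.*

Thus the exponent in Theorem 5.2(ii) is exact. Letting $b\downarrow0$ shows the same for the exponent $1/4$ in Theorem 5.2(i).

**Proof.** For $j\ge j_0$ put $a_j=2^{-bj}$ and $\omega_j=2^{(1/4+b/2)j}$. Give mass proportional to $w_j=\exp(-2^ja_j^2)$ to the density

$$q_j(y)=f_0(y)\exp\{a_j\cos(\omega_jy)-z_j\},$$

where $z_j$ normalizes. Since $E\cos(\omega X)=e^{-\omega}$ for $\omega>0$, both $z_j$ and $K(f_0,q_j)$ are asymptotic to $a_j^2/4$. Choose $j_0$ so that $a_j^2/5\le z_j\pm a_je^{-\omega_j}\le a_j^2$. The atom with $n\le2^j<2n$ gives (5.3).

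We have $e^{-2}\le q_j/f_0\le e^2$, so (3.1) holds and the posterior weight of $q_j$ is at most $Cw_je^{4n}$. The total variation of $q_j$ is at most $C\omega_j$. The indices with $2^ja_j^2>8n$ therefore contribute a bounded amount to the variation of $p_n$. The others contribute at most a power of $n$. Hence the prior is regular.

Let $S_j=\sum_{k\le n}(e^{\mathrm i\omega_jX_k}-e^{-\omega_j})$, so that $E|S_j|\le\sqrt n$. The joint posterior of $(j,\theta)$ is proportional to $e^{F_j(\theta)}\prod f_0(X_k-\theta)\,\mu(d\theta)$, where

$$F_j(\theta)=-2^ja_j^2-nz_j+a_j\operatorname{Re}\{e^{-\mathrm i\omega_j\theta}(S_j+ne^{-\omega_j})\}.$$

With $t_j=a_j^2(2^j+n)$ we have $E\sum_ja_j|S_j|/t_j=O(n^{b-1/2})$. So, with probability tending to one, $-2t_j\le F_j(\theta)\le-t_j/6$ for all $j$ and $\theta$. Now $t_j=n^{1-2b}(x^{1-2b}+x^{-2b})$ with $x=2^j/n$. The posterior of $j$ therefore concentrates on $|j-\log_2n|\le C$.

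It is enough to treat the conditional posterior of $\theta$ for any sequence $j=j(n)$ in this range. Put $u=\omega_j\theta$ and $v_n=a_j\sqrt n$. Then $v_n\to\infty$, and $n/\omega_j^2$ is of order $v_n$. Since $(\log f_0)''$ is bounded, the log likelihood ratio of $\theta$ against $0$, divided by $v_n$, equals

$$u\operatorname{Im}(S_j)/\sqrt n+O_P(1)\,u^2+o_P(1),$$

uniformly for $|u|\le1$. The coefficient of $u$ converges in law to $N(0,1/2)$. With probability arbitrarily near one, the display thus exceeds a positive constant on an interval of fixed length. On $|u|\le\omega_j\delta_n$ it is $o_P(1)$, because $\omega_j\delta_n\to0$. As $v_n\to\infty$, the conditional posterior mass of the latter set tends to zero. □

**Theorem 6.3.** *Let $f_0$ be the Cauchy density and let $\delta_n\to0$. There is a regular prior satisfying (1.1) for which $\Pi_n\{|\theta|\le\delta_n\}\to0$ in probability along a subsequence.*

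**Proof.** We verify the hypotheses of Lemma 6.1 with $J_N=\{N\}$. Fix $\epsilon>0$ and an integer $k\ge2$. Divide $[0,1/2)$ into $kG$ intervals of equal $f_0$-mass, and join each to its mirror image to form a cell. Group consecutive cells into $G$ blocks of $k$. Let $l$ be the expected number of the $N$ observations in a cell. Choose $G=G_N$ so that $Gl^k(\log N)/N\to\epsilon/2$. Then $l\to0$ and $G=O(N\log N)$.

Under $\mathbf Q_N$, choose one cell uniformly and independently in each block. Multiply $f_0$ by $1/N$ on that cell, and by $\varrho=(k-1/N)/(k-1)\le2$ on the rest of the block. This gives a density satisfying (a).

Suppose that a block contains $m$ of the residuals $X_i-\theta$, with $m_1,\ldots,m_k$ in its cells. Then $R_N(\theta)$ is $\prod\{f_0(X_i-\theta)/f_0(X_i)\}$ times the product over blocks of

$$T=k^{-1}\sum_{j=1}^kN^{-m_j}\varrho^{m-m_j}.$$

We have $T=1$ if $m\le1$, and $k^{-1}\le TN^{\min_jm_j}\le2^m$ in general. Hence

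$$\sum\log T=-S(\theta)\log N+O(S'(\theta)),$$

where $S$ is the sum over blocks of $\min_jm_j$, and $S'$ counts the residuals that share a block with another.

Uniformly for $|\theta|\le1$, we have $ES'=O(Nl)=o(N)$. If $\pi_1,\ldots,\pi_k$ are the probabilities of the cells of a block, then $E\min_jm_j\sim\prod_j(N\pi_j)$ uniformly. The upper bound follows from $\min m_j\le\prod m_j$, and the lower bound from the event that every $m_j$ equals $1$. Also $N\pi_j\sim l\,(f_{0,\theta}^*/f_0)(y)$ for $y$ in the block.

Changing one observation changes $S$ and $S'$ by at most $2$. By the bounded differences inequality, with probability tending to one both are within $N^{2/3}$ of their means at all points of a grid of mesh $N^{-2}$ in $[-1,1]$. Likewise, at every grid point at most $2N^{2/3}$ residuals lie within $N^{-2}$ of a cell boundary, since their expected number is $O(\log N)$. This controls $S$ and $S'$ between grid points. So (b) holds with

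$$\Lambda(\theta)=-\log(1+\theta^2/4)-\frac\epsilon2\,E\big[(f_{0,\theta}^*/f_0)^k(X)\,\big|\,|X|<1/2\big],$$

where the first term is minus the divergence between Cauchy translates. Finally, $\Lambda$ is even, $\Lambda(0)=-\epsilon/2$, and

$$\Lambda''(0)=-\frac12-\frac{k\epsilon\,f_0'(1/2)}{\int_{-1/2}^{1/2}f_0}.$$

This is positive if $k$ is large. □

## Appendix

**Proof of Lemma 5.1.** Let $Y_i=X_i-\theta$, with density $g$. For $0\le j\le n$ put

$$Z_j=\frac{\int M(Y_1,\ldots,Y_j,Y_{j+1}-t,\ldots,Y_n-t)\,\nu(dt)}{\prod g(Y_i)}.$$

Then $Z_0=\int R_n(\theta+t)\,\nu(dt)$ and $Z_n=R_n(\theta)$. It suffices to prove that

$$EZ_{j-1}^\lambda\le(1+4n^{-3/2})\,EZ_j^\lambda. \tag{A.1}$$

Condition on all $Y_i$ with $i\ne j$, and let $z^t=(Y_1,\ldots,Y_{j-1},Y_{j+1}-t,\ldots,Y_n-t)$. Let $\nu'$ be the probability measure proportional to $M(z^t)\nu(dt)$. Up to a common factor, $Z_{j-1}$ and $Z_j$ are $(q_1/g)(Y_j)$ and $(q_0/g)(Y_j)$, where

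$$q_1(y)=\int p(y-t\mid z^t)\,\nu'(dt),\qquad q_0(y)=\int p(y\mid z^t)\,\nu'(dt).$$

Both are densities, and $q_0\ge e^{-L}g$. In particular, $\int g^{1-\lambda}q_0^\lambda\ge e^{-\lambda L}\ge1/2$.

Put $\eta=n^{-5/a}$, with $a$ as in the definition of an envelope. Let $F$ be the union of $\{\gamma<\eta\}$ and the balls of radius $2\eta$ about the points $\pm Y_i$, $i\ne j$. For large $n$,

$$\int_Fg\le C(\eta^a+n\eta)\le n^{-3}.$$

Since $\lambda\le1/2$, Hölder's inequality gives $\int_Fg^{1-\lambda}q_1^\lambda\le n^{-3/2}$.

If $n^{-A'}\le\eta$, the complement of $F$ lies in the set $U$ associated with each $z^t$. By concavity of $x^\lambda$ and (3.2),

$$\int_{F^c}g^{1-\lambda}(q_1^\lambda-q_0^\lambda)\le e^L\int_{F^c}|q_1-q_0|\le e^L\Big(\frac{n+1}\eta\Big)^An^{-A'}\le n^{-3/2},$$

provided that $A'$ is large. These three bounds prove (A.1). □

**Proof of Lemma 6.1.** We construct $\mathbf P\propto\sum_{j\ge0}w_j\mathbf P_j$ inductively, with $w_0=1$ and $w_j=\exp(-\sqrt{N_j})$ for $j\ge1$. Each $N_j$ is chosen last at its stage, and as large as required. The integers in the statement are the $N_j$ with $j$ odd. The normalizing constant of $\mathbf P$ cancels from the posterior and will be ignored.

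For even $j$, let $\mathbf P_j$ be the point mass at a density $e^v\ne f_0$ with $v\in\mathcal V$ and $K(f_0,e^v)<1/(j+1)$. This ensures (1.1). For $j\ge2$, this density satisfies (a) with some $B_j$ and all large $N_j$.

Now let $j$ be odd. The earlier components involve finitely many even densities, all different from $f_0$. Their translates lie outside some weak neighbourhood of $f_0$. As in Step 2 of the proof of Theorem 5.1, there is therefore a $c>0$ such that their contribution to $\int R_n\,d\mu$ is at most $e^{-cn}$ with probability tending to one.

Apply the hypothesis with $\epsilon<c$, obtaining $B_j$ and $\Lambda$, and take $\mathbf P_j=\mathbf Q_{N_j}$. Choose $\Lambda(0)<\Lambda_0<\Lambda_1<\max\Lambda$, and $\delta>0$ such that $\Lambda<\Lambda_0$ on $[-\delta,\delta]$. If $N_j$ is large, then for each $n\in J_{N_j}$ we have $\delta_n\le\delta$ and $3e^{n(\Lambda_0-\Lambda_1)}<1/j$. Moreover $w_j=e^{-o(n)}$. So by (b), with probability at least $1-1/j$, the components up to $j$ contribute at most $2e^{n\Lambda_0}$ to $\int_{-\delta}^\delta R_n\,d\mu$, and at least $e^{n\Lambda_1}$ to $\int R_n\,d\mu$.

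The later components contribute at most $\sum_{i>j}w_i$ in expectation. We require the later $N_i$ to make this sum smaller than $j^{-1}e^{n\Lambda_0}$ for all $n\in J_{N_j}$. For each such $n$ it follows that $\Pi_n\{|\theta|\le\delta_n\}<1/j$ with probability at least $1-2/j$.

It remains to check regularity. The density in $\mathbf P_0$ is at least a constant multiple of $\gamma$. Given any $n$ errors, the posterior weight of $\mathbf P_j$ is therefore at most $w_j(CB_j)^n$. If $N_j$ is large, this is below $2^{-j-1}N_j^{-2}$ whenever $n\le N_j^{1/4}$. Thus the components with $N_j\ge n^4$ have total weight at most $1/2$, and add at most $1/2$ to the variation of $p_n$. By (a), all the remaining densities are at least $c(n+1)^{-4}\gamma$ and have variation at most $C+n^8$. This gives (3.1) and (3.2). □
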